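# The Exact Minimax Tail of the Regret in Stochastic and Adversarial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax probability of a large regret in the $d$-armed bandit problem with losses in $[0,1]$. We show that, as $d$ and $T/d$ grow, the smallest achievable worst-case probability that the regret exceeds $r\sqrt{dT}$ converges to $e^{-2r^2}$ for every $r>0$. The limit is the same for i.i.d. losses and for an oblivious adversary, and one policy attains it in both settings. Equivalently, the minimax regret at confidence $1-\delta$ is $(1+o(1))\sqrt{dT\log(1/\delta)/2}$ for every $\delta\in(0,1)$. With another tuning, the policy has expected regret at most $(1+o(1))\sqrt{dT/2}$, half of the best published bound. The policy lets the selection probability of each arm evolve as a branching process, whose sampling noise acts as an exponential perturbation of the true cumulative loss.

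## 1. Introduction

In the multi-armed bandit (MAB) problem, a learner faces $d$ arms for $T$ rounds. In round $t$ it plays an arm $I_t\in[d]$, suffers the loss $\ell_{t,I_t}\in[0,1]$, and sees no other coordinate of $\ell_t$. This is the case $m=1$ of the $m$-set semi-bandit problem. Performance is measured by the regret
$$R=\sum_{t=1}^T\ell_{t,I_t}-\min_{j\in[d]}\sum_{t=1}^T\ell_{t,j}.$$

Two settings are standard. In the *stochastic* setting the loss vectors are i.i.d. In the *adversarial* setting they form an arbitrary sequence, which in this paper is fixed before the game starts. The minimax expected regret has order $\sqrt{dT}$ in both (Auer et al., 2002; Audibert and Bubeck, 2010).

Best-of-Both-Worlds (BOBW) policies aim to be optimal without knowing the setting (Bubeck and Slivkins, 2012). Tsallis-INF (Zimmert and Seldin, 2021) and Follow-the-Perturbed-Leader (FTPL) with Fréchet perturbations (Honda et al., 2023) attain the optimal order in each. Chen et al. (2026) proved the same for FTPL in $m$-set semi-bandits, and Chen and Honda (2026) extended it to matroids.

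These results hold up to constant factors. They do not say what the minimax regret is, or whether adversarial losses are harder than i.i.d. ones. Under full information both answers are classical: the value is asymptotically $\sqrt{T\log(d)/2}$, and coin flips are the worst case (Cesa-Bianchi et al., 1997).

For bandits, the best published leading term for the expected regret is $\sqrt{2dT}$ (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019). At confidence $1-\delta$, Audibert and Bubeck (2010) proved the bound $O(\sqrt{dT\log(1/\delta)})$. Gerchinovitz and Lattimore (2016) matched it up to a constant factor.

**Contribution of This Paper and Closely Related Work.** We answer both questions at every confidence level. In both settings the minimax $(1-\delta)$-quantile of the regret is asymptotically
$$\sqrt{\tfrac12\,dT\log(1/\delta)},$$
and one policy attains it in both. For this criterion, robustness therefore costs nothing, even in the leading constant. To the best of our knowledge, the constant was not known in either setting. We also halve the bound on the expected regret, and show that an optimal policy must depend on $\delta$.

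The restriction to oblivious adversaries is necessary. Against adaptive ones the order is $\sqrt{dT\log(d/\delta)}$ (Bacchiocchi et al., 2026).

Our lower bound is the usual change of measure. The main work is a policy that meets it on every loss sequence. This policy draws on several earlier ideas:

- It searches the arms in the spirit of quickest search (Lai et al., 2011).
- Its main update resembles the birth-and-death urn of Ivanova et al. (2000). Like the updates of Zimmert and Marinov (2024), it does not divide by the probability of the arm.
- The analysis adapts the Laplace transform of branching diffusions with immigration (Feller, 1951; Kawazu and Watanabe, 1971).
- Its auxiliary learners combine INF with implicit exploration (Kocák et al., 2014; Neu, 2015).
- It replaces a holdout sample after each alarm, as in adaptive data analysis (Dwork et al., 2015).

## 2. Problem Setup

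In this section we state the criterion and define the policy. Put $U=\sqrt{dT}$ and
$$p_{\rm adv}(r)=\inf_{\text{policies}}\ \sup_{\ell_1,\dots,\ell_T}\mathbb P[R>rU].$$
Define $p_{\rm sto}(r)$ in the same way, with the supremum taken over i.i.d. environments on $[0,1]^d$. Policies may depend on $d$, $T$ and $r$. An i.i.d. environment is a mixture of fixed sequences, so $p_{\rm sto}\le p_{\rm adv}$.

We work with the rewards $y_{t,j}=1-2\ell_{t,j}\in[-1,1]$. The policy has parameters $c>0$ and $\varepsilon$, where $1/\varepsilon\ge\max\{22,2c\}$ is an integer. We set
$$\theta=\frac1{\varepsilon U},\qquad Y=\varepsilon^{-6}.$$

All limits are taken as $\min\{d,T/d\}\to\infty$ with $c$ and $\varepsilon$ fixed. The symbols $o(\cdot)$ and $O(\cdot)$ are uniform over loss sequences but may depend on fixed parameters. In particular, $\sqrt T=o(U)$, $\theta d=o(1)$, and $\theta^2d=1/(\varepsilon^2T)$.

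**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $x_j$, $\bar x$ | Stake of arm $j$, and average of the $d$ stakes |
| $H$ | Panel: contains each arm independently with probability $\varepsilon^6$ |
| $H(x)=\frac1{\varepsilon^6d}\sum_{j\in H}x_j$ | Panel estimate of $\bar x$ |
| $\pi^A_t$, $\pi^B_t$ | Arm distributions of two auxiliary learners |
| $y^A_t$, $y^B_t$ | Their mean rewards $\langle\pi^A_t,y_t\rangle$ and $\langle\pi^B_t,y_t\rangle$ |
| $\hat y^A_t$, $\hat y^B_t$ | $y_{t,I_t}/\varepsilon$ if that learner owns round $t$, and $0$ otherwise |

### 2.1 A Learner with Entering Experts

Algorithm 1 aggregates at most $N$ experts, which may enter at times determined by the past. Before round $t$, expert $k$ recommends a distribution $q_{t,k}$ over the arms. The learner *owns* each round with conditional probability $\varepsilon$, and it learns only in the rounds that it owns.

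> **Algorithm 1: Learner with capacity $N$**
>
> Put $S=\sqrt{NT/\varepsilon}$ and $b=T/\varepsilon$. Each expert $k$ has a number $u_k$. To *normalize*, add a common constant to all $u_k$ so that they are positive and $\sum_k b/u_k^2=1$.
>
> 1. When expert $k$ enters, set $u_k=S$ and normalize.
> 2. Output $\pi_t=\sum_kp_kq_{t,k}$, where $p_k=b/u_k^2$.
> 3. In an owned round, draw $k\sim p$ and play $I_t\sim q_{t,k}$. Add $\ell_{t,I_t}/(\varepsilon p_k+1/S)$ to $u_k$ and normalize.

We use two copies of this learner.

The *anchor* $A$ has capacity $2d$ and starts with one expert for each arm. Before each round, as long as the first expert of some arm has $u_k>S/\varepsilon$ and that arm has no second expert, a second expert for it enters. We then say that the arm is *restarted*.

The *shortlist* $B$ has capacity $\lceil\varepsilon^3d\rceil+1$. It starts with a single expert, which recommends $\pi_t^A$.

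### 2.2 Scout-and-Promote

> **Algorithm 2: Scout-and-Promote**
>
> Initially every arm is open, with stake $x_j=1/2$, marker $x_j^\circ=1/2$ and $v_j=0$. Draw a panel $H$. In each round $t$:
>
> 1. **Promote.** Close every open arm with $x_j\ge Y$ and set its stake to $0$. Retire if at least $\varepsilon^3d$ arms are closed. Otherwise, an expert for each newly closed arm enters $B$.
> 2. **Count.** For each $j$ with $|x_j-x_j^\circ|>\varepsilon$, set $x_j^\circ=x_j$ and count one *move*. Retire if at least $d^3$ moves have been counted, or if $\sum_{s<t}(\hat y^B_s-\hat y^A_s)\ge U/\varepsilon^2$.
> 3. **Levy.** While $H(x)>1-7\varepsilon$, multiply $x$ by $e^{-\varepsilon}$. If this is levy number $\varepsilon^{-4}$, retire; otherwise redraw $H$. After the loop, retire if $\bar x>1-4\varepsilon$.
> 4. **Play.** Choose exactly one of the following:
>    - with probability $\varepsilon$ each, let $A$ or $B$ own the round;
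>    - with probability $x_j/d$, play $j$ as a *scouting play*;
>    - with probability $v_jx_j/d^2$, play $j$ as an *extra play*;
>    - with the remaining probability, play from $\pi_t^B$.
> 5. **Update.** Let $a_{t,j}$ indicate a scouting play of $j$, and let $\sigma_{t,j}=\mathbf 1[x_j<2\theta d]$. For each open $j$ put
> $$\Delta_{t,j}=\theta d\,a_{t,j}(y_{t,j}+\sigma_{t,j})-\theta x_j(\hat y^B_t+\sigma_{t,j})+\frac{c}{\varepsilon T}.\tag{1}$$
> Add $\Delta_{t,j}$ to $x_j$. Replace $v_j$ by the projection of $v_j+2\Delta_{t,j}/\varepsilon$ onto $[0,1]$.
>
> To *retire* is to play from $\pi^A_t$ in the current and all later rounds. The anchor still owns each round with probability $\varepsilon$.

For large $d$ and $T/d$, the probabilities in Step 4 sum to at most one, and the shift $\sigma_{t,j}$ keeps the stakes nonnegative. We put $\Delta_{t,j}=0$ for closed arms. After retirement we put $y^B_t=y^A_t$.

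The following picture is heuristic and is not used in the proofs. Regard $x_j/(\theta d)$ as a balance. It collects the scouting rewards of arm $j$, pays for the shortlist plays that they displace, and receives a subsidy. The subsidies total at most $cU$ and the balances stay nonnegative, so scouting costs at most about $cU$.

After scaling time by $T$ and rewards by $U$, a stake approximately solves
$$\varepsilon\,\mathrm dx=x\,\mathrm dX+c\,\mathrm dt+\sqrt x\,\mathrm d\mathcal W.$$
Here $\mathcal W$ is a Brownian motion, and $X$ is the true lead of the arm over the shortlist, net of levies. Such a diffusion has roughly a Gamma law with the small shape $2c\varepsilon$. Hence $-\varepsilon\log x$ has an exponential tail with rate $2c$, and the arm is promoted once its true lead exceeds an exponential variable. This is how FTPL behaves under full information (Kalai and Vempala, 2005).

The picture requires $X$ to be independent of $\mathcal W$. For this reason levies are decided by small panels, which probably omit the best arm. A panel stays accurate only on a limited number of stake vectors. The extra plays earn a profit whenever the stakes oscillate too often, and the policy can then afford to retire.

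## 3. Regret Bounds

In this section we first give the minimax value, and then the guarantee of the policy behind it.

**Theorem 1.** *For every $r>0$, as $\min\{d,T/d\}\to\infty$,*
$$\lim p_{\rm sto}(r)=\lim p_{\rm adv}(r)=e^{-2r^2}.$$
*Consequently, for every $\delta\in(0,1)$, the smallest regret that can be guaranteed with probability $1-\delta$ is $(1+o(1))\sqrt{dT\log(1/\delta)/2}$ in both settings.*

No further relation between $d$ and $T$ is required. The upper bound is the case $c=r$ of the next theorem.

**Theorem 2.** *Fix $c>0$ and run Algorithm 2 with $\varepsilon\to0$ sufficiently slowly. Uniformly over loss sequences,*
$$\mathbb P[R>rU]\le e^{-2c(2r-c)}+o(1)\quad\text{for every } r>c/2,$$
*and*
$$\mathbb E[R_+]\le\Big(\frac c2+\frac1{4c}+o(1)\Big)U.$$
*In particular, $c=1/\sqrt2$ gives expected regret at most $(1+o(1))\sqrt{dT/2}$.*

The proof occupies Sections 4 and 5. The dependence of the policy on the threshold cannot be removed.

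**Theorem 3.** *No sequence of policies satisfies $\mathbb P[R>rU]\le e^{-2r^2}+o(1)$, uniformly over stochastic environments, at two distinct values $r>0$.*

Section 6 proves Theorem 3 and the lower bound of Theorem 1.

## 4. Regret Analysis

We first give two general tools and decompose the regret. We then bound its two main terms and prove Theorem 2.

Fix a loss sequence and a best arm $i$. We call a random variable *negligible* if its $L^2$ norm is $o(U)$, and we write $\xi$ for any nonnegative negligible variable. By Doob's inequality, the maximum absolute value of a martingale with $T$ increments of size $O(1)$ is negligible.

### 4.1 General Tools for Analysis

**Lemma 4.** *Suppose expert $k$ enters Algorithm 1 before the play of a possibly random round $t_0$. For $t\ge t_0$ let $\Gamma(t)=\sum_{s=t_0}^{t-1}\langle q_{s,k}-\pi_s,y_s\rangle$. Let $u_{t,k}$ be the value of $u_k$ at the play of round $t$, or its final value once the learner has stopped. There are nonnegative variables $\rho,\rho'$ with $\|\rho\|_2\le20S$ and $\|\rho'\|_2=O(S)$ such that:*

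1. *$\Gamma(t)\le\rho-2u_{t,k}$ for all $t$;*
2. *$\Gamma(t)\ge-\rho'$ whenever $u_{s,k}\le S/\varepsilon$ for all $t_0\le s<t$.*

**Lemma 5.** *With probability $1-o(1)$, every test in Step 3 satisfies $|H(x)-\bar x|\le3\varepsilon$.*

The proofs are in Appendices A and B. On the event of Lemma 5 we call the panels *accurate*. In that case every levy occurs at $\bar x\ge1-10\varepsilon$, and the last retirement rule of Step 3 is never used.

We name four instances of the variable $\rho$:

- $\rho_1$ and $\rho_2$ belong to the first and second experts of arm $i$ in $A$;
- $\rho_3$ belongs to the initial expert of $B$;
- $\rho_4$ belongs to the expert of arm $i$ in $B$.

For large $d$,
$$\|\rho_1\|_2,\ \|\rho_2\|_2\le20U\sqrt{2/\varepsilon},\qquad \|\rho_3\|_2,\ \|\rho_4\|_2\le21\varepsilon U.\tag{2}$$

### 4.2 Regret Decomposition

Define
$$R^A=\sum_{t\le T}(y_{t,i}-y^A_t),\qquad W_t=\sum_{s<t}(y^B_s-y^A_s),\qquad \Pi=\sum_{t,j}\Big(1+\frac{v_j}d\Big)\frac{x_j}d\,(y_{t,j}-y^B_t).$$
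The last sum runs over the rounds before retirement and uses the values in Step 4. Let $C_t$ be $\varepsilon^2U$ times the number of levies made before round $t$. Write $W=W_{T+1}$ and $C=C_{T+1}$.

Summing the conditional mean rewards of Step 4 gives
$$2R\le R^A-(1-\varepsilon)W-\Pi+\xi.\tag{3}$$
Lemma 4 gives $R^A\le\rho_1$ and $W\ge-\rho_3$.

Let $\tau$ be the first round at whose start $x_i\ge Y$, with $\tau=T+1$ if there is none. Put
$$X_t=\sum_{s<t}(y_{s,i}-y^B_s)-C_t.$$
If the policy never retires, arm $i$ is on the shortlist from round $\tau$ on. Since $C\ge C_\tau$, we then have
$$R^A-W-C\le X_\tau+\rho_4.\tag{4}$$
We call $\Pi$ the *scouting term* and $X_\tau$ the *delay term*.

### 4.3 Scouting Term

Let $n_{\rm mov}$ be the number of moves, and let $x_{\rm rem}$ be the total stake removed by promotions and levies. Define the revenue
$$Q=\frac{\varepsilon U}{d}\,x_{\rm rem}+\frac{\varepsilon^2U}{4d^2}\,n_{\rm mov}.$$

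**Lemma 6.** *We have $\Pi\ge Q-(c+\varepsilon)U-\xi$. If the panels are accurate, then $Q\ge(1-11\varepsilon)C$. If, in addition, the policy retires, then*
$$(1-\varepsilon)W+Q\ge\frac{U}{2\varepsilon^2}-\rho_3-\xi.$$

**Proof.** By (1), the conditional mean of $\Delta_{t,j}$ for an open arm is $\theta x_j(y_{t,j}-y_t^B)+c/(\varepsilon T)$. Also $\sum_j|\Delta_{t,j}|/(\theta d)=O(1)$ in every round. Since $1/(\theta d)=\varepsilon U/d$,
$$\Pi\ge\frac{\varepsilon U}d\sum_{t,j}\Delta_{t,j}+\frac{\varepsilon U}{d^2}\sum_{t,j}v_j\Delta_{t,j}-cU\Big(1+\frac1d\Big)-\xi.\tag{5}$$
The stakes start with total $d/2$ and stay nonnegative. Hence the first sum is at least $x_{\rm rem}-d/2$.

For the second sum, fix $j$. The variable $v_j$ follows projected gradient ascent with step $2/\varepsilon$ (Zinkevich, 2003). Expanding $(v_j-v)^2$ and telescoping shows that, for every interval $I$ of rounds and every $v\in[0,1]$,
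$$\sum_{t\in I}(v-v_j)\Delta_{t,j}\le\frac\varepsilon4+\frac1\varepsilon\sum_{t\in I}\Delta_{t,j}^2.\tag{6}$$

Suppose that the marker of $j$ makes $J$ moves, of which $J_+$ are upward, with total upward size $D$. Then $\varepsilon J_+\le D$. The marker starts at $1/2$ and stays nonnegative, so also $\varepsilon J\le2D+1/2$.

Each upward move ends an interval that begins at the previous setting of the marker. Levies only reduce the stake, so the increments $\Delta_{t,j}$ on these disjoint intervals sum to at least $D$. Apply (6) with $v=1$ on these intervals and with $v=0$ on the at most $J_++1$ gaps. This gives
$$\sum_tv_j\Delta_{t,j}\ \ge\ D-\frac{(2J_++1)\varepsilon}4-\frac1\varepsilon\sum_t\Delta_{t,j}^2\ \ge\ \frac{\varepsilon J}4-1-\frac1\varepsilon\sum_t\Delta_{t,j}^2 .$$
At most one arm is scouted per round, so $\sum_{t,j}\Delta_{t,j}^2=O(T\theta^2d^2+d/T)=O(d)$. The second sum in (5) is therefore at least $\varepsilon n_{\rm mov}/4-O(d)$. This proves the first claim.

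With accurate panels, each levy removes a stake of at least $(1-e^{-\varepsilon})(1-10\varepsilon)d\ge\varepsilon(1-11\varepsilon)d$. This proves the second claim.

For the third claim, there are four possible causes of retirement.

- After $\varepsilon^3d$ promotions, $Q\ge\varepsilon^4YU=U/\varepsilon^2$.
- After $d^3$ moves, $Q\ge\varepsilon^2Ud/4\ge U/\varepsilon^2$ for large $d$.
- After $\varepsilon^{-4}$ levies, $Q\ge C/2=U/(2\varepsilon^2)$.
- If the estimated lead of $B$ reaches $U/\varepsilon^2$, then $W\ge U/\varepsilon^2-\xi$, because $\hat y^A_t$ and $\hat y_t^B$ are bounded and conditionally unbiased.

In all cases $Q\ge0$ and $W\ge-\rho_3$, so the claim follows. ∎

### 4.4 Delay Term

Let $\Omega$ be the event that the policy never retires, arm $i$ is never restarted, and no panel contains $i$. Put $Z=(X_\tau)_+\mathbf 1_\Omega$. The next lemma is the key step, and it is proved in Section 5.

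**Lemma 7.** *For every $z>0$,*
$$\mathbb P[Z>zU]\le e^{\varepsilon}(2\varepsilon^{-7})^{2c\varepsilon}\,e^{-2cz}+o(1).$$

### 4.5 Proof of Theorem 2

Call a run *bad* if one of the following occurs.

- The panels are inaccurate. This has probability $o(1)$.
- Some panel contains $i$. This has probability at most $\varepsilon^{-4}\varepsilon^6=\varepsilon^2$.
- $\rho_1>U/(2\varepsilon^2)$. By (2), this has probability at most $3200\varepsilon^3$.
- $\rho_1+\rho_2>2S_A/\varepsilon$, where $S_A=U\sqrt{2/\varepsilon}$ is the anchor's value of $S$. This has probability at most $400\varepsilon^2$.

Thus $\mathbb P[\text{bad}]\le600\varepsilon^2+o(1)$. Put
$$\mathcal E=\varepsilon U+11\varepsilon\rho_1+\rho_3+\rho_4+\xi,$$
where $\xi$ collects the negligible terms. By (2), eventually $\|\mathcal E\|_2\le330\sqrt\varepsilon\,U$. We claim that every run that is not bad satisfies
$$2R\le cU+Z+\mathcal E.\tag{7}$$

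By (3) and Lemma 6, every run satisfies
$$2R\le(c+\varepsilon)U+R^A-(1-\varepsilon)W-Q+\xi.\tag{8}$$
We distinguish three cases.

*The policy retires.* Then (7) follows from the last part of Lemma 6 and from $R^A\le\rho_1\le U/(2\varepsilon^2)$.

*Arm $i$ is restarted.* Apply Lemma 4 to its first expert up to the restart and to its second expert afterwards. We get $R^A\le\rho_1-2S_A/\varepsilon+\rho_2\le0$, which gives (7).

*Otherwise $\Omega$ holds.* Using $Q\ge(1-11\varepsilon)C$ and then (4),
$$\begin{aligned}R^A-(1-\varepsilon)W-Q&\le(1-11\varepsilon)(R^A-W-C)+11\varepsilon R^A-10\varepsilon W\\&\le Z+\rho_4+11\varepsilon\rho_1+\rho_3 .\end{aligned}$$
This proves the claim.

From (7) and Chebyshev's inequality,
$$\mathbb P[R>rU]\le\mathbb P\big[Z>(2r-c-\varepsilon^{1/4})U\big]+330^2\sqrt\varepsilon+600\varepsilon^2+o(1).$$
The prefactor in Lemma 7 tends to one as $\varepsilon\to0$. The limiting bound therefore tends to $e^{-2c(2r-c)}$.

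For the expectation, (8) gives $2R\le cU+\rho_1+\mathcal E$ on every run. Hence $\|2R_+\|_2\le c_1U/\sqrt\varepsilon$, where $c_1$ depends only on $c$. Truncating at $U/\varepsilon^2$ and using (7), we obtain
$$\mathbb E[2R_+]\le cU+\mathbb E[\mathcal E]+U\!\int_0^{\varepsilon^{-2}}\!\mathbb P[Z>zU]\,\mathrm dz+\|2R_+\|_2\sqrt{\mathbb P[\text{bad}]}+\frac{\varepsilon^2}U\|2R_+\|_2^2 .$$
By Lemma 7 and bounded convergence, the limiting bound on $\mathbb E[2R_+]/U$ tends to at most $c+1/(2c)$ as $\varepsilon\to0$.

All estimates are uniform over loss sequences. A diagonal choice of $\varepsilon\to0$ gives the expectation bound and the tail bound at every rational $r$. Monotonicity extends the tail bound to all $r>c/2$. ∎

## 5. Analysis on Delay Term

This section proves Lemma 7. We first separate the sampling noise of arm $i$ from the rest of the run. We then bound a conditional Laplace transform of its stake.

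### 5.1 Removing the Best Arm

Realize Step 4 with independent uniform variables $\omega_t\in[0,1)$, as follows.

- Arm $i$ is scouted if $\omega_t<x_i/d$. Note that $x_i/d<\varepsilon$ for large $d$.
- The intervals $[\varepsilon,2\varepsilon)$ and $[2\varepsilon,3\varepsilon)$ give the round to $A$ and $B$.
- The other scouting plays use consecutive intervals starting at $3\varepsilon$. They fit because $\bar x\le1-4\varepsilon$.
- All remaining values give extra plays or plays from $\pi^B_t$. The choice among these affects no state variable.

Let $\beta_t=\mathbf 1[\omega_t<\varepsilon]$. Let $\mathcal G$ be generated by all the variables $\max\{\omega_t,\varepsilon\}$, all panels, and the internal random seeds of $A$ and $B$. Given $\mathcal G$, the variables $\omega_t$ with $\beta_t=1$ are independent and uniform on $[0,\varepsilon)$.

The *shadow run* uses the same randomness, but it keeps the stake and the marker of arm $i$ at zero. Because the losses are fixed, its state variables are $\mathcal G$-measurable. Let $k_t$ be its number of levies in round $t$, and let $\hat y_t$ be its value of $\hat y_t^B$. Set both to zero after it retires.

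Define a process by $x_1=1/2$ and
$$x_t'=e^{-\varepsilon k_t}x_t,\qquad x_{t+1}=x_t'+\theta d\,a_t(y_{t,i}+\sigma_t)-\theta x'_t(\hat y_t+\sigma_t)+\frac c{\varepsilon T},$$
where $a_t=\mathbf 1[\omega_t<x'_t/d]$ and $\sigma_t=\mathbf 1[x'_t<2\theta d]$. Stop it at the first time $\tilde\tau$ with $x_t\ge Y$, or at $\tilde\tau=T+1$ if there is none.

Before its promotion, the stake of arm $i$ can affect other variables only through a panel or a retirement. The shadow run has no more moves and no larger average stake than the real run, so it does not retire first. By induction on the rounds, on $\Omega$ the two runs agree in all other state variables before round $\tau$. Moreover, on $\Omega$ we have $\tilde\tau=\tau$, and $x_t$ is the real stake of arm $i$ at the start of each round $t\le\tau$.

### 5.2 The Discounted Stake

Define $\mathcal G$-measurable discount factors by $K_1=1$ and
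$$K'_t=e^{\varepsilon k_t}K_t,\qquad K_{t+1}=\frac{K'_t}{1+\theta(\beta_ty_{t,i}/\varepsilon-\hat y_t)}.$$
In the real run, $\beta_ty_{t,i}/\varepsilon-\hat y^B_t$ is bounded and has conditional mean $y_{t,i}-y^B_t$. Also $\theta^2T=o(1)$. Therefore, on $\Omega$ and outside an event of probability $o(1)$,
$$\max_{t\le\tau}|\log K_t+\theta X_t|=o(1).\tag{9}$$

On $\Omega$, the second part of Lemma 4 and the retirement rules give
$$X_t=\sum_{s<t}(y_{s,i}-y_s^A)-W_t-C_t\ge-\rho'-\frac{2U}{\varepsilon^2}-\xi,\qquad \|\rho'\|_2=O(U).$$
Fix $\eta>0$. It follows that there is a constant $\bar K$ with
$$\mathbb P\Big[\Omega,\ \max_{t\le\tau}K_t>\bar K\Big]\le\eta+o(1).\tag{10}$$

Put $M_t=K_tx_t=K'_tx'_t$. Direct substitution gives $M_{t+1}=M_t+\zeta_t+\alpha_t$, where
$$\zeta_t=K_{t+1}\theta d\,(y_{t,i}+\sigma_t)\Big(a_t-\frac{\beta_tx'_t}{\varepsilon d}\Big),\qquad \alpha_t=K_{t+1}\Big[\theta\sigma_tx'_t\Big(\frac{\beta_t}\varepsilon-1\Big)+\frac c{\varepsilon T}\Big].$$
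Define also
$$w_t=\frac{\beta_tK'_t}{2\varepsilon^3T},\qquad\kappa=2c\varepsilon\le1 .$$
Write $\mathbb E_t$ for expectation given $\mathcal G$ and $\omega_1,\dots,\omega_{t-1}$.

Consider a round with $t<\tilde\tau$ and $K_t\le\bar K$. Since $k_t\le\varepsilon^{-4}$, both $K_t'$ and $M_t$ are $O(1)$, and $K_{t+1}=(1+o(1))K'_t$. If $\sigma_t=0$, then $(y_{t,i}+\sigma_t)^2\le1$. If $\sigma_t=1$, then $x'_t=o(1)$. Consequently,
$$\mathbb E_t[\zeta_t]=0,\qquad|\zeta_t|=o(1),\qquad\mathbb E_t[\zeta_t^2]\le2w_tM_t+o(1/T).\tag{11}$$

Furthermore, $\theta\sigma_tx'_t\le2\theta^2d=O(1/T)$, so
$$\alpha_t=\kappa w_t+e_t+o(1/T),\qquad e_t=K'_t\Big(\frac{\beta_t}\varepsilon-1\Big)\Big(\theta\sigma_tx'_t-\frac c{\varepsilon T}\Big).\tag{12}$$
Set $e_t=0$ in all other rounds. In the ordinary filtration, without conditioning on $\mathcal G$, the $e_t$ are martingale differences of size $O(1/T)$. Hence, with probability $1-o(1)$,
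$$\max_t\Big|\sum_{s\le t}e_s\Big|\le T^{-1/3}.\tag{13}$$

### 5.3 Proof of Lemma 7

Fix $z'\in(0,z)$, and let $\nu$ be the first $t\le T+1$ with $K_t\le e^{-z'/\varepsilon}$. Let $\mathcal N\in\mathcal G$ be the event that $\nu$ exists and $K_t\le\bar K$ for all $t\le\nu$. Let $E$ be the event that $\mathcal N$ and (13) hold and $\tilde\tau\ge\nu$. By (9) and (10),
$$\mathbb P[Z>zU]\le\mathbb P[E]+\eta+o(1).\tag{14}$$

Condition on $\mathcal G$ and assume $\mathcal N$. Define, backwards in time,
$$\lambda_\nu=\lambda=\frac{\varepsilon e^{z'/\varepsilon}}{2Y},\qquad\frac1{\lambda_t}=\frac1{\lambda_{t+1}}+w_t .$$
These numbers are $\mathcal G$-measurable, nondecreasing in $t$, and at most $\lambda$. They satisfy $\lambda_t=\lambda_{t+1}-\lambda_{t+1}^2w_t+O(T^{-2})$.

For $t<\min\{\nu,\tilde\tau\}$, Taylor's formula and (11) give
$$\mathbb E_t\big[e^{-\lambda_{t+1}(M_t+\zeta_t)}\big]\le e^{-\lambda_{t+1}M_t+\lambda_{t+1}^2w_tM_t+o(1/T)}=e^{-\lambda_tM_t+o(1/T)}.$$
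Thus the variables
$$F_t=\mathbf 1[\tilde\tau\ge t]\exp\Big(-\lambda_tM_t+\sum_{s<t}\lambda_{s+1}\alpha_s\Big)$$
satisfy $\mathbb E_t[F_{t+1}]\le e^{o(1/T)}F_t$ for $t<\nu$. Since $M_1=1/2$,
$$\mathbb E[F_\nu\mid\mathcal G]\le(1+o(1))e^{-\lambda_1/2}.\tag{15}$$

We now bound $F_\nu$ from below on $E$. There $x_{\nu-1}<Y$, and one update increases the stake by $o(1)$. Hence $x_\nu\le2Y$, which gives $\lambda M_\nu\le\varepsilon$.

Summation by parts and (13) give $|\sum_{s<\nu}\lambda_{s+1}e_s|\le2\lambda T^{-1/3}$. Moreover,
$$\sum_{s<\nu}\lambda_{s+1}w_s\ge\sum_{s<\nu}\log(1+\lambda_{s+1}w_s)=\log\frac\lambda{\lambda_1}.$$
By (12), we conclude that $F_\nu\ge e^{-\varepsilon-o(1)}(\lambda/\lambda_1)^\kappa$ on $E$.

Markov's inequality and (15) now yield
$$\mathbb P[E\mid\mathcal G]\le(1+o(1))\,e^\varepsilon\lambda^{-\kappa}\,\lambda_1^\kappa e^{-\lambda_1/2}\le(1+o(1))\,e^\varepsilon\lambda^{-\kappa},$$
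because $\sup_{u>0}u^\kappa e^{-u/2}=(2\kappa/e)^\kappa\le1$. Finally, $\lambda^{-\kappa}=(2\varepsilon^{-7})^{2c\varepsilon}e^{-2cz'}$. Substitute this into (14), and then let $\eta\downarrow0$ and $z'\uparrow z$. ∎

## 6. Regret Lower Bound for Stochastic Bandits

In this section we prove one change-of-measure inequality and deduce Theorems 1 and 3 from it.

Fix any sequence of policies. Under $\mathbb P_0$, let all losses be independent Bernoulli variables with mean $1/2$. Choose an arm $i$ whose number of plays $N_i$ satisfies $\mathbb E_0[N_i]\le T/d$. For $r>0$, let $\mathbb P_r$ lower the mean loss of this arm by
$$\gamma=r(1+d^{-1/4})\sqrt{d/T}.$$
The log-likelihood ratio of the observed history is $\mathcal L_r=\sum_{t:I_t=i}\log(1+2\gamma y_{t,i})$. Put $G=\{N_i\le T/\sqrt d\}$, so that $\mathbb P_0[G^c]\le d^{-1/2}$. Let $\psi(u)=e^u-1-u\ge0$.

**Lemma 8.** *For every $r>0$,*
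$$\mathbb P_r[R>rU]\ge e^{-2r^2}\Big(1+\mathbb E_0\big[\psi(\mathcal L_r+2r^2)\mathbf 1_G\big]\Big)-o(1).$$

**Proof.** The regret is at least $\sum_t(\ell_{t,I_t}-\ell_{t,i})$. Under $\mathbb P_r$, this sum equals $\gamma(T-N_i)$ plus a martingale with $L^2$ norm $O(\sqrt T)$. On $G$,
$$\gamma(T-N_i)-rU\ge(1-o(1))\,rd^{1/4}\sqrt T.$$
Hence $\mathbb P_r[R>rU]\ge\mathbb P_r[G]-o(1)$. By the change of measure,
$$e^{2r^2}\mathbb P_r[G]=\mathbb E_0\Big[\big(1+(\mathcal L_r+2r^2)+\psi(\mathcal L_r+2r^2)\big)\mathbf 1_G\Big].$$
We have $\mathbb E_0[\mathcal L_r]=\frac12\mathbb E_0[N_i]\log(1-4\gamma^2)\ge-2r^2-o(1)$. Also $\mathbb E_0[(\mathcal L_r)_+^2]\le2\mathbb E_0[e^{\mathcal L_r}]=2$, so the Cauchy–Schwarz inequality gives $\mathbb E_0[\mathcal L_r\mathbf 1_{G^c}]\le o(1)$. The middle term therefore contributes at least $-o(1)$. ∎

**Proof of Theorem 1.** Lemma 8 gives $\liminf p_{\rm sto}(r)\ge e^{-2r^2}$. Theorem 2 with $c=r$ gives $\limsup p_{\rm adv}(r)\le e^{-2r^2}$. Since $p_{\rm sto}\le p_{\rm adv}$, both limits follow. The statement on quantiles holds because $e^{-2r^2}$ is continuous and strictly decreasing. ∎

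**Proof of Theorem 3.** Suppose the policies are optimal at $r$. Then Lemma 8 forces $\mathcal L_r\to-2r^2$ in $\mathbb P_0$-probability.

Put $n=N_id/T$ and $s=\sqrt{d/T}\sum_{t:I_t=i}y_{t,i}$. Neither depends on $r$, and $\mathbb E_0[s^2]=\mathbb E_0[n]\le1$. Since $y_{t,i}=\pm1$,
$$\mathcal L_r=(2r+o(1))s-(2r^2+o(1))n.$$
Hence $s-r(n-1)\to0$ in probability. If this holds for two values of $r$, then $n\to1$ and $s\to0$.

Under $\mathbb P_0$, however, the successive observations of arm $i$ are independent fair signs. When $n\to1$, Kolmogorov's maximal inequality and the central limit theorem show that $s$ is asymptotically standard normal. This is a contradiction. ∎

## 7. Conclusion

We showed that the minimax probability of regret above $r\sqrt{dT}$ converges to $e^{-2r^2}$ in both stochastic and oblivious adversarial bandits. At every confidence level, Bernoulli losses with one slightly better arm are thus asymptotically as hard as arbitrary sequences.

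Several questions remain open. Our analysis is asymptotic and its error terms decay slowly. The policy uses the horizon, and we claim no logarithmic gap-dependent bound for it. For the expected regret, $\sqrt{dT/2}$ is only an upper bound. The exact tail for $m$-set semi-bandits with $m\ge2$ is also left open.

## Appendix A. Proof of Lemma 4

**A potential.** Write $u_l=L_l-\Lambda$ for each expert $l$, where normalization changes only $\Lambda$. Put $\Phi=\Lambda-\sum_lb/(L_l-\Lambda)$. This expression is concave in $(\Lambda,L)$. Normalization maximizes it over $\Lambda$, and its gradient there is $(0,p)$.

Let $\hat\ell_s$ be the vector added to $u$ in round $s$, and let $\chi_s=\sum_lb\hat\ell_{s,l}^2/u_{s,l}^3$. For normalized states we have three facts.

- $\Lambda-S\le\Phi\le\Lambda$, because $\sum_lb/u_l=\sqrt b\sum_l\sqrt{p_l}\le S$.
- Each entry after the first changes $\Phi$ by an amount in $[-b/S,0]$. Note that $Nb/S=S$.
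- An update changes $\Phi$ by an amount in $[\langle p_s,\hat\ell_s\rangle-\chi_s,\ \langle p_s,\hat\ell_s\rangle]$. The upper bound is concavity. For the lower bound, keep $\Lambda$ fixed and use $\frac1u-\frac1{u+x}\ge\frac x{u^2}-\frac{x^2}{u^3}$ for $x\ge0$.

Just after expert $k$ enters, $L_k-\Phi\in[0,2S+b/S]$. At any later time, $L_k-\Phi\in[u_k,u_k+S]$. Therefore $\hat\Gamma(t)=\sum_{s=t_0}^{t-1}(\langle p_s,\hat\ell_s\rangle-\hat\ell_{s,k})$ satisfies
$$-u_{t,k}-S\le\hat\Gamma(t)\le3S-u_{t,k}+\sum_s\chi_s.\tag{16}$$
With $\bar\ell_{s,l}=\langle q_{s,l},\ell_s\rangle$, we have
$$\frac{\Gamma(t)}2=\hat\Gamma(t)+\sum_{s=t_0}^{t-1}\langle p_s,\bar\ell_s-\hat\ell_s\rangle+\sum_{s=t_0}^{t-1}(\hat\ell_{s,k}-\bar\ell_{s,k}).\tag{17}$$

**First claim.** We bound the three random terms in turn.

The conditional mean of $\chi_s$ is at most $\sum_l1/(\varepsilon u_{s,l})\le S/T$. Also $0\le\chi_s\le S/(\varepsilon\sqrt b)\le S$ for large $T$. Thus $\sum_s\chi_s$ is at most $S$ plus a martingale of variance at most $S^2$. Its $L^2$ norm is at most $2S$.

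In the first sum of (17), the conditional means lie in $[0,N/(\varepsilon S)]$, so they total at most $S$. The conditional variances are at most $1/\varepsilon$. By Doob's inequality, the maximum absolute value of this sum has $L^2$ norm at most $3S$.

For the last sum, if expert $k$ is drawn, then $\hat\ell_{s,k}/S\le x/(1+x)\le\log(1+x)$ with $x=\ell_{s,I_s}/(\varepsilon p_{s,k}S)$. Hence the conditional mean of $e^{\hat\ell_{s,k}/S}$ is at most $e^{\bar\ell_{s,k}/S}$. By Ville's inequality, the maximum of this sum exceeds $aS$ with probability at most $e^{-a}$. Its $L^2$ norm is at most $\sqrt2S$.

Since $3+2+3+\sqrt2<10$, the first claim follows from (16) and (17).

**Second claim.** While $u_{s,k}\le S/\varepsilon$, we have $p_{s,k}\ge\varepsilon^2/N$. In these rounds $\bar\ell_{s,k}-\hat\ell_{s,k}$ has conditional mean in $[0,N/(\varepsilon^3S)]$ and conditional variance at most $N/\varepsilon^3$.

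Stop the last sum of (17) before the first round with $u_{s,k}>S/\varepsilon$. Its maximum absolute value then has $L^2$ norm $O(S)$. Now apply (17) and the lower bound in (16) at time $t-1$, and use $\Gamma(t)\ge\Gamma(t-1)-2$. ∎

## Appendix B. Proof of Lemma 5

At most $\varepsilon^{-4}$ panels are drawn, so it suffices to treat the $k$-th panel $H$ for a fixed $k$.

Consider an auxiliary run that agrees with the real run until $H$ is drawn and makes no levy afterwards. It is independent of $H$. It also agrees with the real run up to and including the last test made with $H$.

Each vector tested with $H$ is of one of two kinds. It is either the stake vector at the moment $H$ is drawn, or it lies within $\varepsilon$ in sup norm of a marker vector of the auxiliary run. Before retirement, that run has at most $d^3$ distinct marker vectors. Collect them, the stake vector just mentioned, and the all-ones vector $\mathbf 1$. This gives at most $d^3+2$ vectors in $[0,Y]^d$, chosen independently of $H$.

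By Hoeffding's inequality, each of these vectors satisfies $|H(x)-\bar x|\le\varepsilon/2$ except with probability $2\exp(-\varepsilon^{14}d/(2Y^2))$. By the union bound, all of them do so with probability $1-o(1)$. On that event, every tested vector satisfies
$$|H(x)-\bar x|\le\frac\varepsilon2+\varepsilon H(\mathbf 1)+\varepsilon\le3\varepsilon.\qquad∎$$
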